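# Critical tail levels for Bayesian CVaR under fully interactive local differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian conditional value-at-risk (CVaR) of squared error when a Gaussian mean in $[-R,R]$ is estimated from $n$ users under $\varepsilon$-local differential privacy (LDP). The prior is fixed and the tail probability is $e^{-\lambda n}$. The risk stays on the noise scale $\sigma^2$ only up to a critical value of $\lambda$. We show that, for every $\varepsilon>0$, this value strictly increases if each user may be questioned twice under the same total privacy guarantee. On an interval of tail levels, a two-pass protocol has CVaR $O(\sigma^2)$, whereas every sequential protocol has asymptotic CVaR at least $R^2/4$. For small $\varepsilon$, we prove that no amount of interaction reaches the critical level allowed by two-point arguments. We also determine the high-privacy limit of the CVaR for $\lambda\le\varepsilon^2/21$, where repeated questions give no gain.

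## I. Introduction

In locally private estimation, an analyst learns a parameter from randomized answers supplied by users. A sequential protocol adapts its questions to earlier answers but questions each user once. A fully interactive protocol may return to a user, provided that the whole transcript remains private. The second model is known to be stronger for specially constructed communication problems [3], [4]. For standard estimation problems, the available results indicate that it does not improve the rates [5], [6], [11].

Bongole, Zamani, Oechtering, and Skoglund [1] study private Gaussian mean estimation through the prior-predictive CVaR at level $\alpha$. They privatize each observation once and use two-point priors to obtain, for $\varepsilon\le1$, a lower bound of order
$$
\min\Big\{R^2,\ \frac{\sigma^2\log(1/(1-\alpha))}{n\varepsilon^2}\Big\}.
$$
The two scales in this expression suggest a question. At what tail level does the optimal CVaR pass from the noise scale $\sigma^2$ to the range scale $R^2$, and can that passage be postponed by returning to users?

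We show that it can be postponed. Every user first gives a weak answer, which is later refined into an answer that exhausts her privacy budget. The analyst uses the first answers of all users to decide how the refinement should weigh competing parameter values.

### A. Contributions

1. **A separation for Gaussian mean estimation.** For every $\varepsilon>0$, two passes improve on all sequential protocols by a factor of order at least $R^2/\sigma^2$ on an interval of tail levels. They also strictly improve the error exponent for identifying one of $M\ge3$ point masses.

2. **A converse for fully interactive protocols.** For small $\varepsilon$, the critical level is at most $\frac{13}{108}\varepsilon^2+O(\varepsilon^3)$, however often users are questioned. The sequential level is asymptotic to $\varepsilon^2/9$, and two-point arguments give only $\varepsilon^2/8$.

3. **An exact risk curve at shallower tails.** For $\lambda\le\varepsilon^2/21$, the optimal CVaR has an explicit high-privacy limit, common to both classes.

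Section II defines the problem and Section III gives two likelihood bounds. Sections IV and V contain the results. Earlier work and limitations are treated in Sections VI and VII. All proofs are in the appendices.

## II. Private Protocols and Bayesian Risk

This section specifies the two protocol classes and the critical level used to compare them.

### A. Notation

Put $A=e^\varepsilon$. For a positive vector $u$ and a probability vector $s$, write $u^s=\prod_j u_j^{s_j}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $e_j$ is a unit vector. The privacy cone is
$$
\mathcal C=\{u>0:\ \max_j u_j\le A\min_j u_j\}.
$$
It is generated by the vectors $u_S$ that equal $A$ on a nonempty proper subset $S$ and $1$ elsewhere.

Let $x>1$ solve $x^2+x=A+1$, and define
$$
w=\frac{\log x}{\varepsilon},\qquad \rho=\frac{2x-1}{x^2},\qquad g(v)=\frac{A^v+A^{1-v}}{A+1}.
$$
Since $x^2<A<x^3$, we have $1/3<w<1/2$. Substitution gives
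$$
g(w)=\frac{2A^w+A^{1-2w}}{A+2}=\rho<1. \tag{1}
$$

### B. Sequential and fully interactive protocols

A protocol has finitely many rounds. In each round, the analyst selects a user and a Markov kernel on the basis of the transcript. That user publishes a sample from the kernel at her observation. Message spaces are standard Borel.

A *fully interactive* protocol is $\varepsilon$-LDP if changing one observation changes the probability of every transcript event by a factor of at most $A$ [3]. A *sequential* protocol questions each user once, through an $\varepsilon$-LDP kernel.

### C. Critical tail levels

Let $\theta\sim\mu$, where the fixed prior $\mu$ has support $[-R,R]$. Given $\theta$, the observations $X_1,\dots,X_n$ are independent $\mathcal N(\theta,\sigma^2)$, with $\sigma$ known. Under the joint law of parameter and transcript,
$$
\operatorname{CVaR}_\alpha(L)=\inf_{y\in\mathbb R}\Big\{y+\frac{\mathbb E(L-y)_+}{1-\alpha}\Big\}.
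$$
For $1-\alpha=e^{-\lambda n}$, let $\mathfrak C_n^{\rm seq}(\lambda)$ and $\mathfrak C_n^{\rm full}(\lambda)$ be the infima of $\operatorname{CVaR}_\alpha((\hat\theta-\theta)^2)$ over the two classes. For either class, the *critical level* is
$$
\lambda_*=\sup\Big\{\lambda:\ \sup_{R,\sigma,\mu}\ \limsup_{n\to\infty}\ \mathfrak C_n(\lambda)/\sigma^2<\infty\Big\}.
$$
It depends only on $\varepsilon$.

## III. Likelihood Bounds

This section records one tool for converses and one for constructing protocols. The first rests on the optimality of randomized response for private bits [9].

**Lemma III.1 (Two hypotheses).** *Let $P,P'$ be the transcript laws of a fully interactive $\varepsilon$-LDP protocol with $N$ users under two i.i.d. data laws. For $q,q'>0$ and $v\in[0,1]$,*
$$
\int\min\{q\,dP,q'\,dP'\}\ge q^v(q')^{1-v}g(v)^N\exp\Big(-\Big|\log\frac q{q'}+N\frac{g'(v)}{g(v)}\Big|-\varepsilon\sqrt N\Big).
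$$
*If the data laws have total variation distance at most $d>0$, then $\varepsilon$ may be replaced throughout by $\log(1+(A-1)d)$.*

For the second tool, let $\Theta$ be a finite set in which some pairs are declared *far*. A *vertex family* $\mathcal V$ contains, for each far pair, one probability vector supported on that pair.

Consider a vector $\ell$ on $\Theta$, initially $\mathbf 1$, that is updated in $m$ steps. At each step the analyst selects a finite list $(u_z)_z$ of positive vectors. On outcome $z$, the vector $\ell$ is multiplied coordinatewise by $u_z$.

**Lemma III.2 (Exponential weights on far pairs).** *Suppose that at every step, for every $s\in\operatorname{conv}\mathcal V$, a list is available with $\sum_z u_z^s\le G$ and $\max u_z/\min u_z\le e^r$ for all $z$. Then there are a strategy and an outcome-dependent set $\hat S$, containing no far pair, such that*
$$
\sum_{\text{outcomes}}\ell_j\,\mathbb 1\{j\notin\hat S\}\le G^m\exp\big(r\sqrt{m\log|\mathcal V|}\big)\qquad\text{for all }j\in\Theta.
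$$

## IV. The Sequential Benchmark

This section identifies the level that a fully interactive protocol has to exceed. The converse adapts Berlekamp's three-message argument for feedback codes [2]. We include it as a benchmark for Section V.

**Proposition IV.1 (Sequential protocols).** *We have $\lambda_*^{\rm seq}=\log(1/\rho)$. For every $\lambda>\log(1/\rho)$,*
$$
\liminf_{n\to\infty}\mathfrak C_n^{\rm seq}(\lambda)\ge R^2/4.
$$

For small $\varepsilon$, this level is $\varepsilon^2/9+O(\varepsilon^3)$.

## V. Bayesian CVaR Bounds under Full Interaction

This section gives the separation, bounds its possible extent, and identifies tail levels at which it is absent.

### A. A two-pass protocol

**Theorem V.1 (Two passes raise the critical level).** *For every $\varepsilon>0$ there are $\kappa,C>0$, depending only on $\varepsilon$, with the following property. For all $R,\sigma>0$ and all sufficiently large $n$, some $\varepsilon$-LDP protocol that questions each user twice satisfies*
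$$
\sup_{|\theta|\le R}\mathbb P_\theta\big(|\hat\theta-\theta|>C\sigma\big)\le\rho^ne^{-\kappa n}. \tag{2}
$$
*Consequently, for every prior with support $[-R,R]$ and every $\lambda\in(\lambda_*^{\rm seq},\lambda_*^{\rm seq}+\kappa)$,*
$$
\limsup_{n\to\infty}\mathfrak C_n^{\rm full}(\lambda)\le C^2\sigma^2,
\qquad
\liminf_{n\to\infty}\mathfrak C_n^{\rm seq}(\lambda)\ge R^2/4.
$$

**Remark V.2 (Other criteria).** The protocol uses neither the prior nor the tail level. Since (2) is uniform in $\theta$, the separation also holds for minimax quantiles. The proofs further apply when all users hold the same one of $M\ge3$ symbols. Sequential identification then has error exponent at most $\log(1/\rho)$, while two passes attain at least $\log(1/\rho)+\kappa$, with $\kappa$ independent of $M$.

**Remark V.3 (Source of the gain).** The hardest weight vectors in Lemma III.2 have nonzero entries $(w,w,1-2w)$ or $(w,1-w)$. A sufficiently weak first answer can be refined without loss at each of them. After the first pass, the analyst identifies the most dangerous weight vector and selects a vertex family whose convex hull avoids it. A strict Cauchy–Schwarz inequality shows that two different weight vectors are exponentially less likely to be dangerous simultaneously.

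### B. A converse for arbitrary interaction

**Theorem V.4 (Limits of full interaction).** *If $\lambda>\log\cosh(\varepsilon/2)$, then $\mathfrak C_n^{\rm full}(\lambda)\to R^2$. Moreover, there are absolute constants $\varepsilon_0,C_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $\lambda>\frac{13}{108}\varepsilon^2+C_0\varepsilon^3$,*
$$
\liminf_{n\to\infty}\mathfrak C_n^{\rm full}(\lambda)\ge R^2/4.
$$

Thus, for all sufficiently small $\varepsilon$,
$$
\lambda_*^{\rm seq}<\lambda_*^{\rm full}\le\tfrac{13}{108}\varepsilon^2+C_0\varepsilon^3<\log\cosh(\varepsilon/2).
$$

### C. The risk at shallower tails

Let $\Phi$ be the standard normal distribution function.

**Theorem V.5 (Exact high-privacy curve).** *Fix $0<u\le1/21$. For either protocol class, both $\liminf_n\mathfrak C_n(u\varepsilon^2)$ and $\limsup_n\mathfrak C_n(u\varepsilon^2)$ converge, as $\varepsilon\to0$, to*
$$
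\min\Big\{R^2,\ \sigma^2\big[\Phi^{-1}\big(\tfrac12+\sqrt{2u}\big)\big]^2\Big\}.
$$

## VI. Relation to Prior Work

This section compares the results with earlier work on private estimation, interaction, and feedback.

| Work | Problem | Conclusion |
|---|---|---|
| Bongole et al. [1] | Gaussian mean, Bayesian CVaR | Two-point lower bounds |
| Kalinin–Steinberger [7] | Gaussian mean, asymptotic variance | Sign mechanism is optimal for $\varepsilon\le1.04$ |
| Joseph et al. [3], [4] | Constructed communication problems | Full interaction saves samples |
| Joseph et al. [3] | Two simple hypotheses | No gain in the order of sample complexity |
| **Present article** | Gaussian mean, Bayesian CVaR | **Full interaction raises the critical level** |

### A. Interaction in private estimation

Duchi and Rogers [5] and Joseph, Kulkarni, Mao, and Wu [6] prove estimation lower bounds that allow interaction. Liu, Chang, and Hu [11] show that repeated visits do not improve their minimax rates for distribution estimation. Those results concern rates and are compatible with Theorem V.1. We know of no earlier separation of the two classes for Gaussian mean estimation or for simple-hypothesis error exponents.

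### B. Feedback and controlled sensing

The high-privacy ratio $8/9$ between the sequential and two-point levels is the ratio arising in Berlekamp's analysis of a very noisy binary symmetric channel [2]. Nitinawarat, Atia, and Veeravalli [10] bound fixed-length exponents when experiments are selected adaptively. These models have no privacy budget that can be partly spent now and finished later.

### C. Sources of the techniques

The extreme rays of $\mathcal C$ underlie the staircase mechanisms of Kairouz, Oh, and Viswanath [8]. Refining an earlier release at no additional privacy cost is the idea of gradual release [12]. Lemma III.2 uses the standard exponential-weights potential [13]. The threshold rule behind Theorem V.5 is related to probabilistic bisection [14].

## VII. Discussion

This section clarifies the size of the separation and states what remains open.

### A. Risk and sample size

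The risk ratio in Theorem V.1 is unbounded as $R/\sigma$ grows. The corresponding saving in users is only a constant factor, because both critical levels lie between $\log(1/\rho)$ and $\log\cosh(\varepsilon/2)$.

### B. Limitations and extensions

We do not determine $\lambda_*^{\rm full}$ exactly. The constant $\kappa$ is not optimized, and the sample size required for (2) depends on $R/\sigma$. The strict gap from the two-point level is proved only for small $\varepsilon$. It is open whether a third pass gives a further improvement.

## VIII. Conclusion

For a fixed prior, the private CVaR of a Gaussian mean leaves the noise scale at a critical tail level. That level depends on whether users can be revisited. Two passes raise it for every privacy parameter, while in the high-privacy regime no protocol raises it to the two-point bound.

## Appendix A. Proofs of the Likelihood Bounds

This appendix collects four elementary facts and proves the lemmas of Section III.

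*1) Change the data laws.* If the law of user $i$'s observation changes by at most $d_i$ in total variation, the probability of any transcript event is multiplied by at most
$$
\prod_i\big(1+(A-1)d_i\big). \tag{3}
$$
Indeed, as a function of one observation, that probability takes values in some interval $[p,Ap]$. Change the users one at a time.

*2) Factor the likelihood.* Given $M$ data laws, assign users independent uniform labels $j_i\in[M]$ and draw each observation from its label's law. Let $Q$ be the transcript law, and let $f_i$ be $M$ times the posterior vector of label $i$.

Each answer involves one user. Hence users remain conditionally independent given the transcript, and only the questioned user's $f_i$ changes in a round. Each $f_i$ is a $Q$-martingale starting at $\mathbf 1$. By Bayes' rule and privacy,
$$
\frac{dP_{j_1,\dots,j_n}}{dQ}=\prod_i f_i(j_i),\qquad f_i\in\mathcal C. \tag{4}
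$$
Write $\ell_j=\prod_if_i(j)$, with decreasing rearrangement $\ell_{(1)}\ge\ell_{(2)}\ge\cdots$. For testing the $M$ i.i.d. hypotheses, the sum of the error probabilities is at least $\mathbb E_Q\ell_{(2)}$.

*3) Tilt two measures.* For equivalent finite measures $\nu,\nu'$, put $S=\log(d\nu/d\nu')$ and $Z_v=\int(d\nu)^v(d\nu')^{1-v}$. Jensen's inequality under the normalized tilted measure gives
$$
\int\min\{d\nu,d\nu'\}\ge Z_v\exp\big(-\mathbb E_v[vS_++(1-v)S_-]\big). \tag{5}
$$

*4) Pass from testing to CVaR.* Take finitely many intervals of positive prior mass at mutual distance at least $2\Delta$. Suppose that, uniformly over choices of one parameter from each interval, every test has total error at least $e^{-\lambda'n-o(n)}$. Applying this to the nearest-point test and integrating gives
$$
\mathbb P(|\hat\theta-\theta|\ge\Delta)\ge e^{-\lambda'n-o(n)}.
$$
For $\lambda>\lambda'$ this eventually exceeds $1-\alpha$, so the CVaR is at least $\Delta^2$. Short intervals near $-R,0,R$ give the bound $R^2/4$, and intervals near $\pm R$ give $R^2$.

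In the other direction, an estimator clipped to $[-R,R]$ satisfies
$$
\operatorname{CVaR}_\alpha\le\Delta^2+4R^2e^{\lambda n}\,\mathbb P(|\hat\theta-\theta|>\Delta). \tag{6}
$$

**Proof of Lemma III.1.** With two labels, each $f_i$ in (4) is a nonnegative combination of $(A,1)$ and $(1,A)$. Expanding the product gives
$$
P_{\mathbf j}=\sum_yW^{\otimes N}(y\mid\mathbf j)\,\mathsf K_y,
$$
where $W$ is binary randomized response and the $\mathsf K_y$ are nonnegative measures. Since $W^{\otimes N}$ is invertible, each $\mathsf K_y$ has mass one. The transcript is therefore a post-processing of independent randomized responses.

It suffices to apply (5) to those responses. Under the tilted law, $S$ has mean $\log(q/q')+Ng'(v)/g(v)$ and variance at most $N\varepsilon^2$. This proves the inequality. The last assertion follows because (3) improves the ratio bound in (4) to $1+(A-1)d$. ∎

**Proof of Lemma III.2.** Let $U(\ell)=(\sum_{v\in\mathcal V}(\ell^v)^\eta)^{1/\eta}$. Give each $v$ a probability proportional to $(\ell^v)^\eta$, and select the list for the resulting mean $s$. The numbers $\log u_z^v$ lie in an interval of length $r$. Hoeffding's lemma gives
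$$
U(\ell u_z)\le U(\ell)\,u_z^s\,e^{\eta r^2/8}.
$$
Summing over outcomes and iterating,
$$
\sum_{\text{outcomes}}\max_v\ell^v\le|\mathcal V|^{1/\eta}e^{\eta mr^2/8}G^m.
$$
Optimize $\eta$ and take $\hat S=\{j:\ell_j>\max_v\ell^v\}$. This set contains no far pair, since a geometric mean of two numbers is at least their minimum. ∎

## Appendix B. Proof of the Sequential Converse

This appendix proves the lower bound in Proposition IV.1. Achievability is proved at the end of Appendix C.

*1) Bound one round.* Let $p=(w,w,1-2w)$ and $b(j)=(A^{p_j}/\rho-1)/(A-1)$. By (1), $b$ is a probability vector. We claim that
$$
u^p\ge\rho\,b\cdot u\qquad(u\in\mathcal C). \tag{7}
$$
By concavity and homogeneity, it suffices to check $u=u_S$. There the right side is $\rho+\sum_{j\in S}(A^{p_j}-\rho)$. Equality holds for singletons and, by (1), for $\{1,3\}$ and $\{2,3\}$. For $\{1,2\}$, the difference is
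$$
x^2-2x+\rho=(x-1)^2(1-x^{-2})>0.
$$

Take any three data laws and a sequential protocol. After $t$ rounds, put $U_t=\ell_{(1)}^w\ell_{(2)}^w\ell_{(3)}^{1-2w}$. This is the maximum of $\ell^{p'}$ over permutations $p'$ of $p$. The next likelihood increment lies in $\mathcal C$ and has conditional mean $\mathbf 1$. By (7), $\rho^{-t}U_t$ is a $Q$-submartingale.

*2) Switch to the leading pair.* Put $h=-g'(w)/\rho\in(0,\varepsilon)$. Let $\tau\le n$ be the first time that
$$
\log(\ell_{(1)}/\ell_{(2)})\ge h(n-\tau).
$$
The left side changes by at most $\varepsilon$ per round, so the overshoot is at most $2\varepsilon$. Condition on the transcript at $\tau$ and apply Lemma III.1 with $v=w$ to the two leading hypotheses and the remaining users. Since $\ell_{(1)}^w\ell_{(2)}^{1-w}\ge U_\tau$ at that time,
$$
\mathbb E_Q\ell_{(2)}(n)\ge e^{-2\varepsilon-\varepsilon\sqrt n}\,\mathbb E_Q[\rho^{n-\tau}U_\tau]\ge\rho^ne^{-2\varepsilon-\varepsilon\sqrt n}.
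$$
Step 4 of Appendix A completes the proof. ∎

## Appendix C. Proof of the Two-Pass Theorem

This appendix proves Theorem V.1. Constants in Steps 3–6 depend only on $\varepsilon$, and in particular not on the number of cells.

*1) Discretize the problem.* Give $\theta$ the label $j=\lfloor\theta/\sigma\rfloor$, which ranges over a finite integer interval $\Theta$. Fix a large integer $K$. Assign user $i$ the class $k_i=i\bmod K$. The *cells of class $k$* are the level sets of $j\mapsto\lfloor(j+k)/K\rfloor$.

Each user clips $\lfloor X_i/\sigma\rfloor$ to $\Theta$ and retains only its cell in her class. In the *ideal model*, she instead holds the cell of the true label. Summed over the $K$ classes, the probabilities of a mismatch are at most
$$
\mathbb E\big|\lfloor X_1/\sigma\rfloor-\lfloor\theta/\sigma\rfloor\big|\le2.
$$
By (3), actual probabilities exceed ideal ones by a factor of at most
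$$
\exp\big(2(A-1)\lceil n/K\rceil\big). \tag{8}
$$

Call two labels far if they differ by at least $2K$. We may assume that a far pair exists. It suffices to find a set $\hat S$ that contains the true label and no far pair. Its midpoint, multiplied by $\sigma$, is then within $(K+1)\sigma$ of $\theta$.

*2) Define the two questions.* Suppose a user has $N$ possible cells and holds cell $c$. In the first pass she publishes $\xi\in\{-1,1\}^N$ with probability $2^{-N}f(c)$, where $f=\mathbf 1+a\xi$. The small constant $a$ is chosen in Step 5.

In the second pass, the analyst announces a decomposition $f=\sum_zu_z$ with $u_z\in\mathcal C$. The user publishes $z$ with probability $u_z(c)/f(c)$. Her total contribution to the transcript probability is $2^{-N}u_z(c)$. The protocol is therefore $\varepsilon$-LDP, however the decompositions are selected.

For a probability vector $r$ on the cells, define
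$$
\psi_r(f)=\min\Big\{\sum_zu_z^r:\ \sum_zu_z=f,\ u_z\in\mathcal C\Big\}.
$$
The minimum is attained on the finitely many extreme rays. The function $\psi_r$ is convex and homogeneous, and
$$
\max f/A\le\psi_r(f)\le\max f,\qquad
|\log\psi_r(f)-\log\psi_{r'}(f)|\le\varepsilon\|r-r'\|. \tag{9}
$$

*3) Refine without loss at the critical weights.* Let $\mathcal Z$ consist of the vectors whose nonzero entries are $(w,w,1-2w)$ or $(w,1-w)$, in any positions. For $p\in\mathcal Z$, put $b_p(c)=(A^{p_c}/\rho-1)/(A-1)$ on its support and zero elsewhere. By (1), this is a probability vector. We claim that, for some $a_0\in(0,1)$,
$$
\psi_p(f)\le\rho\,b_p\cdot f\qquad\text{whenever }\|f-\mathbf 1\|_\infty\le a_0. \tag{10}
$$
Let $m\in\{2,3\}$ be the support size and put $T=\sum_{c\in\operatorname{supp}p}f(c)/(A+m-1)$. For each $z$ in the support, let $u_z$ be $(f(z)-T)/(A-1)$ times the vector equal to

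- $A$ at $z$;
- $1$ at the other support points;
- $f(c)/T$ at every remaining cell $c$.

These vectors sum to $f$. They belong to $\mathcal C$ for small $a_0$, because $f(c)/T$ is close to $(A+m-1)/m\in(1,A)$. Finally, (1) gives $\sum_zu_z^p=\rho\,b_p\cdot f$.

*4) Prove stability.* Put $\bar w=(3-2w)/4\in(1/2,1-w)$. Let $\Omega$ contain the probability vectors $r$ satisfying either condition below.

(i) $\max r\le\bar w$.

(ii) For some cell $J$, $r$ is a convex combination of vectors $we_J+(1-w)e_c$ with $c\ne J$ and vectors $(e_c+e_{c'})/2$ with $c\ne c'$.

Write $d(r)=\min_{p\in\mathcal Z}\|r-p\|$. We claim that
$$
\psi_r(\mathbf 1)\le\rho-c_0\,d(r)\qquad(r\in\Omega). \tag{11}
$$
Randomized response on a set of mass $m$, or on a partition with masses $m_1,m_2,m_3$, gives respectively
$$
\psi_r(\mathbf 1)\le g(m),\qquad \psi_r(\mathbf 1)\le\frac{A^{m_1}+A^{m_2}+A^{m_3}}{A+2}. \tag{12}
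$$
By strict convexity, $g(m)\le\rho-c\min\{m-w,1-w-m\}$ on $[w,1-w]$. This proves (11) if $1/2<\max r\le\bar w$.

If a cell $c$ has mass $m>\bar w$, then (ii) holds and $c\ne J$. Let $\pi$ be the weight on $we_J+(1-w)e_c$. Every other generator gives $c$ mass at most $1/2$. Hence $1-w-m\ge(1/2-w)(1-\pi)$, while $d(r)\le2(1-\pi)$. Again (11) follows.

Now suppose $\max r\le1/2$, and put $\eta=(\rho-\psi_r(\mathbf 1))_+$. By (10), it suffices to show $d(r)=O(\eta)$, and we may assume $\eta$ is small. There is $w'\ge w$ with $w'=w+O(\eta)<1/2$ for which the following hold.

(a) No set has mass in $(w',1-w')$.

(b) If three parts of a partition all have mass at most $w'$, their masses are within $O(\eta)$ of a permutation of $(w,w,1-2w)$.

Both follow from (12). For (b), the second bound in (12) is strongly convex and equals $\rho$ at the vertices of the triangle $\{\max m_i\le w\}$. It therefore lies below $\rho$ by a constant times the distance to those vertices. The triangle $\{\max m_i\le w'\}$ is within $O(\eta)$ of this one.

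By (a), all atoms have mass at most $w'$. Merge groups of atoms whenever their union has mass at most $w'$. At termination, any two groups have total mass above $1/2$, so there are exactly three groups. By (b), we may call them $G_1,G_2,G_3$, with masses $w,w,1-2w$ up to $O(\eta)$.

Join any subset of a group to one of $G_1,G_2$ disjoint from it. By (a), the subset has mass either $O(\eta)$ or at least $1-2w-O(\eta)$. Call atoms small or large accordingly. Adding small atoms one at a time shows that their total mass is $O(\eta)$. The group $G_3$ has exactly one large atom. If $G_1$ and $G_2$ do too, we are done.

Suppose instead that $G_1$ has at least two. Each then has mass at most $3w-1+O(\eta)$. Moving one to $G_3$ leaves all three masses at most $w'$, by (a). By (b), the moved atom has mass $3w-1+O(\eta)$ and the rest of $G_1$ has mass $1-2w+O(\eta)$. Applying this to both atoms gives $3w-1=1-2w+O(\eta)$. For small $\eta$, this forces $w=2/5$.

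In that case we have four groups with masses $2/5,1/5,1/5,1/5$ up to $O(\eta)$. Let $S_0$ be the first, and let $S_1,S_2,S_3$ be the unions of two of the others. The decomposition
$$
\mathbf 1=\frac{2u_{S_0}+u_{S_1}+u_{S_2}+u_{S_3}}{2A+3}
$$
gives $\psi_r(\mathbf 1)\le5x/(2A+3)+O(\eta)$. The inequality $5x/(2A+3)<\rho$ is equivalent to $x^2<x+1$. It holds here because $w=2/5$ implies $x^2=\sqrt x+1$. This contradicts the smallness of $\eta$ and proves (11).

*5) Compare two weight vectors.* Take $a=\beta a_0$, and write $f=(1-\beta)\mathbf 1+\beta(\mathbf 1+a_0\xi)$. For $r\in\Omega$, let $p$ be a nearest point of $\mathcal Z$. Convexity and (9)–(11) give
$$
\psi_r(f)\le\rho\,b_p\cdot f-\big((1-\beta)c_0-C_1\beta\big)d(r).
$$
Fix $\beta$ so that the last coefficient is at least $c_0/2$. Then
$$
\psi_r(f)\le\rho\,(b_p\cdot f)\,e^{-c_0d(r)/4}.
$$

For uniformly distributed $\xi$, we have $\mathbb E\,b_p\cdot f=1$ and
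$$
\mathbb E\sqrt{(b_p\cdot f)(b_{p'}\cdot f)}
=1-\tfrac12\mathbb E\big(\sqrt{b_p\cdot f}-\sqrt{b_{p'}\cdot f}\big)^2
\le1-\tfrac{a^2}{16}\|b_p-b_{p'}\|_2^2.
$$
Let $p'$ be a nearest point to $r'\in\Omega$. If $p\ne p'$, the last norm is bounded below by a positive constant. If $p=p'$, then $\|r-r'\|\le d(r)+d(r')$. In both cases,
$$
\Gamma(r,r'):=\log\frac{\mathbb E\sqrt{\psi_r(f)\psi_{r'}(f)}}{\rho}
\le-c_1\big(d(r)+\|r-r'\|\big)\qquad(r,r'\in\Omega). \tag{13}
$$
By (9), $\Gamma$ is $\varepsilon$-Lipschitz in $r'$. In particular, $\Gamma(r,r')\le2\varepsilon$ for $r\in\Omega$ and arbitrary $r'$.

*6) Choose a vertex family.* For a probability vector $s$ on $\Theta$, let $s^k$ be its vector of cell masses in class $k$. Let $D_0$ be the convex hull of the midpoints $(e_j+e_{j'})/2$ of far pairs. Every $s\in D_0$ gives mass at most $1/2$ to the union of two adjacent cells. In particular, $s^k\in\Omega$.

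We claim that there is $\kappa_0>0$, independent of $\Theta$ and of large $K$, with the following property. For each $s\in D_0$, some vertex family has a convex hull $D(s)$ satisfying
$$
\frac1K\sum_k\Gamma\big(s^k,(s')^k\big)\le-\kappa_0\qquad\text{for all }s'\in D(s). \tag{14}
$$

Fix a small $\gamma>0$, put $\eta=\gamma/6$, and assume $K\ge4/\gamma$. Call class $k$ *good* if $d(s^k)\le\eta$. Since $\max s^k\le1/2$, the nearby critical vector then has three atoms. If at least $\eta K$ classes are not good, take $D(s)=D_0$. By (13), the average in (14) is at most $-c_1\eta^2$.

Otherwise, extend $s$ by zero to $\mathbb Z$. Each cut between consecutive integers is a cell boundary in exactly one class, and we call it good if that class is good. Select a cell $J_0$ of a good class with $s(J_0)\ge w-\eta$.

In a good class, two adjacent cells cannot both belong to the support of the nearby critical vector, since their mass would be at least $1-w-\eta>1/2$. Thus every good cut in $J_0$, including its ends, has at most $\eta$ of the mass of $J_0$ on one side. Take the last such cut with at most $\eta$ on its left, and the next good cut. The interval $I$ between them satisfies
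$$
s(I)\ge w-3\eta=w-\gamma/2,\qquad |I|\le\eta K+1.
$$

Enlarge $I$ by $L=\lceil\gamma K\rceil$ on each side to obtain $I^+$, so that $|I^+|\le3\gamma K$. For a far pair with $j\in I^+$, use the vertex
$$
(w-\gamma)e_j+(1-w+\gamma)e_{j'}.
$$
For all other far pairs, use the midpoint. This defines $D(s)$, and every $s'\in D(s)$ has $s'(I^+)\le w-\gamma$.

*Case 1: every cell of every class has $s'$-mass at most $\bar w$.* Then (13) applies in every class. For $1\le l\le L$, the enlargement $I_l$ of $I$ by $l$ on each side satisfies $(s-s')(I_l)\ge\gamma/2$. It is a difference of two half-lines, each a union of cells in the class of its end cut. If those classes are $k$ and $k'$, then
$$
\gamma\le\|s^k-(s')^k\|+\|s^{k'}-(s')^{k'}\|.
$$
Sum over $l$. Each class occurs at most twice, so $\sum_k\|s^k-(s')^k\|\ge L\gamma/2$. The average in (14) is at most $-c_1\gamma^2/2$.

*Case 2: some cell has $s'$-mass above $\bar w$.* In every class, two adjacent cells cover it. Therefore $\|s^k-(s')^k\|\ge2\bar w-1$ for all $k$. Replacing $\gamma$ by zero in the vertex weights moves $s'$ by at most $2\gamma$. In each class that does not cut $I^+$, the modified vector satisfies (ii). For those classes,
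$$
\Gamma\big(s^k,(s')^k\big)\le-c_1(2\bar w-1-2\gamma)+2\varepsilon\gamma.
$$
At most $3\gamma K$ classes remain, and each contributes at most $2\varepsilon$. For small $\gamma$, the average is at most $-c_1(2\bar w-1)/2$. This proves (14).

*7) Run the second pass.* From now on, $O(\cdot)$ may depend on $K$ and $\Theta$. Given the first answers $\xi_i$, define
$$
\Psi_s=\prod_{i=1}^n\psi_{s^{k_i}}(\mathbf 1+a\xi_i).
$$
Among $D_0$ and the finitely many hulls of Step 6, the analyst selects the $D$ minimizing $\max_{s\in D}\Psi_s$.

There are finitely many user types $(k_i,\xi_i)$. Divide the users into $m=\lceil\sqrt n\rceil$ blocks, spreading each type as evenly as possible. Each block has $O(\sqrt n)$ users. By (9), its factor in $\Psi_s$ is at most $e^{O(1)}\Psi_s^{1/m}$, uniformly in $s$.

Apply Lemma III.2 with one step per block, using products of the users' optimal decompositions. By Step 2, the final vector $\ell$ is the likelihood of the entire two-pass transcript, apart from the factors $2^{-N}$. The ideal error probability is therefore at most
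$$
e^{O(n^{3/4})}\,\mathbb E\min_D\max_{s\in D}\Psi_s, \tag{15}
$$
where the $\xi_i$ are now independent and uniform.

Take a maximizer over $D_0$, and bound the minimum in (15) by the geometric mean of the values for $D_0$ and for that maximizer's hull. This gives
$$
\min_D\max_{s\in D}\Psi_s\le\sup_{s\in D_0,\ s'\in D(s)}\sqrt{\Psi_s\Psi_{s'}}.
$$
For each fixed pair on the right, independence and (14) bound the expectation by $\rho^ne^{-\kappa_0n+O(1)}$. The set of such pairs contains a $1/n$-net of polynomial size. By (9), passing to this net costs a constant factor. Hence (15) is at most $\rho^ne^{-\kappa_0n+o(n)}$.

Choose $K$ large enough that also $2(A-1)/K\le\kappa_0/3$. Then (8) proves (2) with $\kappa=\kappa_0/2$ and $C=K+1$. The CVaR assertions follow from (6) and Appendix B. For the testing assertion in Remark V.2, encode the $M$ symbols as labels $2K$ apart in the ideal model. ∎

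**Achievability in Proposition IV.1.** Omit the first pass and apply Lemma III.2 with $D_0$, one user at a time. The protocol is sequential, and (11) allows $G=\rho$. For any $\lambda<\log(1/\rho)$, choose $K$ with $2(A-1)/K<\log(1/\rho)-\lambda$. Then (8) and (6) give $\limsup_n\mathfrak C_n^{\rm seq}(\lambda)\le(K+1)^2\sigma^2$. ∎

## Appendix D. Proof of the Fully Interactive Converse

This appendix proves Theorem V.4. Its first assertion follows from Lemma III.1 with $v=1/2$, Step 4 of Appendix A, and the estimator $\hat\theta=0$.

For the second, take any three data laws and use the martingales $f_i$ of (4). Append $n$ artificial martingale steps that split each $f_i$ into normalized extreme vectors of $\mathcal C$. By concavity, these steps can only decrease $\mathbb E_Q\min\{\ell_j,\ell_k\}$.

*1) Bound the remaining error for a pair.* Decompose $f\in\mathcal C$ into extreme vectors and retain its first two coordinates:
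$$
(f(1),f(2))=q_+(A,1)+q_-(1,A)+q_0(1,1).
$$
Choose a decomposition of the full vector $f$ that minimizes $q_0$. Then $q_0$ is convex in $f$, and each $q_\pm$ is a linear function of $f$ minus $q_0/(A+1)$.

Expand $(\ell_1,\ell_2)$ into the resulting $3^n$ products. Let $H_{12}$ be the sum of their smaller coordinates, so that $H_{12}\le\min\{\ell_1,\ell_2\}$. As a function of one user's $f$, it has the form
$$
q_+\varphi(A,1)+q_-\varphi(1,A)+q_0\varphi(1,1)
$$
with $\varphi$ concave and homogeneous. This is a linear function of $f$ plus a nonnegative multiple of $q_0$. Hence $H_{12}$ is a $Q$-submartingale.

Apply (5) at a minimizer of $Z_v$ on $[0,1]$. The tilted mean of $S$ is zero at an interior minimizer, nonnegative at $v=0$, and nonpositive at $v=1$. Its variance is at most $n\varepsilon^2$. Thus
$$
H_{12}\ge e^{-\varepsilon\sqrt n}\min_{v\in[0,1]}\prod_i\big(q_{i,+}A^v+q_{i,-}A^{1-v}+q_{i,0}\big). \tag{16}
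$$

*2) Expand for small $\varepsilon$.* Write $f=\mathbf 1+(A-1)y$. Then $y$ lies in the hexagon
$$
\mathcal H=\{y:\ y_1+y_2+y_3=0,\ \max y-\min y\le1\}.
$$
Normalized extreme vectors correspond, up to $O(\varepsilon)$, to its vertices, which are the permutations of $\pm(2/3,-1/3,-1/3)$. Those contributing to $q_0$ have $|y_3|=2/3+O(\varepsilon)$, and the others have $|y_3|=1/3+O(\varepsilon)$. Consequently,
$$
q_++q_-\le\min\{1,2-3|y_3|\}+O(\varepsilon).
$$
Each factor in (16) equals
$$
vf(1)+(1-v)f(2)-\tfrac12\varepsilon^2v(1-v)(q_++q_-)+O(\varepsilon^3).
$$
Its logarithm is therefore at least $vf(1)+(1-v)f(2)-1-\varepsilon^2F_{12}(v,y)-O(\varepsilon^3)$, where
$$
F_{12}(v,y)=\tfrac12\big(vy_1+(1-v)y_2\big)^2+\tfrac12v(1-v)\min\{1,2-3|y_3|\}.
$$
Define $F_{jk}$ and $H_{jk}$ by permuting indices, and let $V_{jk}(v)$ be the average of $F_{jk}(v,\cdot)$ over users. We obtain
$$
\log H_{jk}\ge-n\varepsilon^2\max_vV_{jk}(v)-O(n\varepsilon^3)-\varepsilon\sqrt n-\Big\|\sum_i(f_i-\mathbf 1)\Big\|. \tag{17}
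$$
Each $V_{jk}$ is concave, because $|y_1-y_2|\le\min\{1,2-3|y_3|\}$ on $\mathcal H$.

*3) Establish a barrier.* If $v,v'\ge0$ and $v+v'=4/9$, then
$$
\tfrac9{14}\big[(1-v')F_{12}(v,y)+(1-v)F_{13}(v',y)\big]\le\tfrac{13}{108}\qquad(y\in\mathcal H). \tag{18}
$$
The two weights sum to one. The left side is even in $y$ and convex on each polygon cut out by $y_2=\pm1/3$ and $y_3=\pm1/3$. It suffices to check their vertices. Put $h=\frac9{14}(1-v)(1-v')\le\frac7{18}$.

| Vertex, up to sign | Value or upper bound |
|---|---|
| $(2/3,-1/3,-1/3)$ | $1/18+1/21$ |
| $(-1/3,2/3,-1/3)$ or $(-1/3,-1/3,2/3)$ | $1/18+h/6$ |
| $(0,1/3,-1/3)$ | $25h/81$ |

Each entry is at most $13/108$.

*4) Show that every transcript meets the barrier.* We claim that, for large $n$, at some time some pair satisfies
$$
\max_vV_{jk}(v)\le\tfrac{13}{108}+\varepsilon. \tag{19}
$$
Let $v_{jk}$ maximize $V_{jk}(v)-\varepsilon(v-1/2)^2$ on $[0,1]$. Initially $v_{jk}=1/2$. One round changes $V_{jk}$ by $O(1/n)$ uniformly, so strong concavity implies that it changes $v_{jk}$ by $o(1)$.

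After the artificial steps, all users are within $O(\varepsilon)$ of vertices of $\mathcal H$. Hence
$$
V_{jk}(v)=vc_j+(1-v)c_k+O(\varepsilon),\qquad c_1+c_2+c_3=\tfrac13+O(\varepsilon),
$$
where $c_j$ is the average of $y_j^2/2$. Label the smallest of these $c_1$, so that $c_1\le1/9+O(\varepsilon)$.

If (19) fails at the final time, then $c_2,c_3\ge13/108-O(\varepsilon)$. It follows that $v_{12},v_{13}=O(\varepsilon)$ at that time. Their sum started at $1$, so at some earlier time it equals $4/9+o(1)$. Averaging (18) over users shows that one of $V_{12}(v_{12})$ and $V_{13}(v_{13})$ is then at most $13/108+o(1)$. Removing the quadratic penalty costs at most $\varepsilon/4$. This proves (19).

*5) Stop and integrate.* Let $\tau$ be the first time that (19) holds. The $f_i$ are bounded martingales and only one moves per round, so they are orthogonal. Therefore
$$
\mathbb E_Q\Big\|\sum_i(f_i(\tau)-\mathbf 1)\Big\|=O(\sqrt n).
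$$
Optional stopping, (17), and Jensen's inequality give
$$
3\,\mathbb E_Q\ell_{(2)}\ge\sum_{j<k}\mathbb E_QH_{jk}(\tau)
\ge\exp\Big(-n\big(\tfrac{13}{108}\varepsilon^2+C_0\varepsilon^3\big)-O(\sqrt n)\Big),
$$
where $\ell_{(2)}$ refers to the end of the original protocol. Step 4 of Appendix A completes the proof. ∎

## Appendix E. Proof of the Exact Risk Curve

This appendix proves Theorem V.5. Put $\chi(z)=2\Phi(z)-1$, and let $z_u$ solve $\chi(z_u)^2=8u$. Direct evaluation gives
$$
\chi(7/8)^2>8/21,\qquad \tfrac78\chi(7/8)<0.542<\chi'(7/8). \tag{20}
$$
In particular, $z_u<7/8$.

*1) Prove the lower bound.* Choose $0<\Delta<\Delta'<\min\{R,\sigma z_u\}$. Gaussian laws with means in $[-\Delta',-\Delta]$ and $[\Delta,\Delta']$ have total variation distance at most $d=\chi(\Delta'/\sigma)$. Lemma III.1 bounds their testing exponent by
$$
\log\cosh\big(\tfrac12\log(1+(A-1)d)\big)=\varepsilon^2d^2/8+O(\varepsilon^3).
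$$
For small $\varepsilon$ this is below $u\varepsilon^2$. Step 4 of Appendix A gives $\liminf_n\mathfrak C_n^{\rm full}(u\varepsilon^2)\ge\Delta^2$.

*2) Prove a scalar inequality.* For $0<z\le7/8$, we claim that
$$
\chi(t)^2+\chi(t')^2\ge2\chi(z)^2\qquad\text{if }|t|+|t'|\ge2z. \tag{21}
$$
On $(0,\infty)$, the function $y=\chi/\chi'$ satisfies $y'(t)=1+ty(t)$. Thus
$$
y^3(1/y)''=2+3ty+(t^2-1)y^2.
$$
This is positive for $t\ge1$. It is also positive for $t<1$, where $y\le te^{1/2}<3t$. Hence $1/y$ is convex.

By (20) and monotonicity, $zy(z)\le1$. For $0\le r<z$, it follows that
$$
\log\frac{\chi(z+r)}{\chi(z-r)}\ge\frac{2r}{y(z)}\ge2rz=\log\frac{\chi'(z-r)}{\chi'(z+r)}.
$$
So $\chi(z+r)^2+\chi(z-r)^2$ is nondecreasing in $r$. Since $\chi(t)^2$ increases with $|t|$, (21) follows.

*3) Construct a sequential protocol.* Fix $z\in(z_u,7/8]$ and a grid of mesh $h$ in $[-R,R]$. Declare pairs at distance at least $2\sigma z$ far, and use the midpoint vertex family.

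Given $s$ in its convex hull, request the randomized sign of $X_i-t$. Under $\theta$, the answers have probabilities $(1\pm m_\theta)/2$, where
$$
m_\theta=\tanh(\varepsilon/2)\,\chi\big((\theta-t)/\sigma\big).
$$
By continuity, choose $t$ so that $\prod_\theta(1+m_\theta)^{s_\theta}=\prod_\theta(1-m_\theta)^{s_\theta}$. The sum required in Lemma III.2 is then
$$
\prod_\theta(1-m_\theta^2)^{s_\theta/2}\le\exp\big(-\tfrac12\tanh^2(\varepsilon/2)\,\chi(z)^2\big),
$$
where we applied (21) to each far pair. For small $\varepsilon$, this exponent exceeds $u\varepsilon^2$.

Output the midpoint of $\hat S$. By (3), rounding the true mean to the grid costs at most $(A-1)h/\sigma$ in the exponent. For sufficiently small $h$, (6) gives
$$
\limsup_n\mathfrak C_n^{\rm seq}(u\varepsilon^2)\le(\sigma z+h)^2.
$$
Let $h\to0$, then $\varepsilon\to0$, and then $z\downarrow z_u$. The estimator $\hat\theta=0$ supplies the bound $R^2$. Since $\mathfrak C_n^{\rm full}\le\mathfrak C_n^{\rm seq}$, the theorem follows. ∎
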